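# Normalized Cuts and Quantum Queries: What a Spectral Memory Graph Can Store with a Large Eigengap

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a spectral memory graph, an image selects a subgraph, and the normalized cut eigenvector of that subgraph gives the answer. We ask which decision rules can be stored in this way with a large eigengap. We allow any number of hidden nodes, and require constant margins on the degrees and at the output nodes. Under these conditions, the best eigengap of a rule $f$ on $n$ binary pixels lies between $c/(Q(f)\log n)^2$ and $C/Q(f)$, where $Q(f)$ is the quantum query complexity of $f$. The upper bound holds for signed weights and is attained by majority. The lower bound is achieved with nonnegative weights. In particular, there are nonnegative graphs of quasipolynomial size and eigengap $1/\mathrm{polylog}\,n$ whose output cannot be determined by $o(\sqrt n/\log n)$ random walk steps.

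**Keywords:** spectral memory graph, normalized cuts, eigengap, quantum query complexity, random walks

## 1 Introduction

A memory is useful only if its contents can be recalled stably. When the recalled object is an eigenvector, stability is governed by the eigengap. The gap controls the number of iterations needed for recall, the effect of errors in the weights, and the size of the derivatives used in learning.

Cour and Shi [8] proposed to store recognition and segmentation rules in Normalized Cut (Ncut) eigenvectors [18] of subgraphs selected by the input. Following work on learning graph weights by Meila and Shi [14] and Bach and Jordan [3], they derived an exact gradient rule. They observed that their graphs can represent XOR, and compared them with recurrent networks. This raises the question of what such a graph can represent at all while its eigenvector remains well conditioned.

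Ncut with nonnegative weights is usually explained through a random walk, so one might expect an answer in terms of randomized algorithms. We show that the answer is given by quantum algorithms. With unrestricted hidden nodes and fixed margins, the inverse of the best eigengap equals quantum query complexity up to a square and logarithmic factors. This holds for every Boolean rule, total or partial.

Two lines of earlier work come closest. Reichardt [16, 17] characterized quantum query complexity by span programs, which are also graphs selected by the input. Their weights are signed, and the answer lies at eigenvalue zero, in the middle of the spectrum. Jordan, Gosset and Love [12] removed signs by doubling each node. This creates an unsigned copy of the graph whose eigenvalues can bury the desired one, so they use interior eigenvectors or the bottom of the spectrum of a Markov matrix. Ncut permits only one eigenvector above the answer. In a different direction, Gilyén, Hastings and Vazirani [9] obtained a quantum advantage for a particular oracle problem by following Perron vectors along a path of matrices. We know of no earlier simulation of arbitrary quantum query algorithms by the second eigenvector of a nonnegative graph.

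Sec. 2 defines the model and Sec. 3 states the main theorems. Sec. 4 constructs the graphs. Sec. 5 examines how sharp the bounds are, and Sec. 6 compares Ncut with random walks. Proofs are collected in the appendix.

## 2 Encoding Decision Rules with Spectral Graph Cuts

An image is a string $y\in\{0,1\}^n$, with $n\ge2$. A *rule* is a nonconstant function $f:\mathcal D\to\{0,1\}$, where $\mathcal D\subseteq\{0,1\}^n$. For example, $\mathcal D$ may consist of stored patterns and their noisy versions.

A *spectral memory graph* has a finite node set $V$ and a real symmetric weight matrix $W$, with loops allowed. Each node is either permanently on, or carries a literal $(i,b)$ and is on exactly when $y_i=b$. Several nodes may carry the same literal. Two permanent nodes are distinguished: a reference $r$ and an output $z$. This is the logic network of [8], with hidden nodes allowed.

Let $W(y)$ be the submatrix on the nodes that are on, and put
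$$d_y(v)=\sum_{u\text{ on}}W_{uv},\qquad \Delta(v)=\sum_{u\in V}|W_{uv}|>0.$$
Let $D$ be the degree matrix of $W(y)$, and let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $W(y)X=\lambda DX$. The second eigenvector is $X_{ncut}$. We write $\psi=D^{1/2}X_{ncut}/\|D^{1/2}X_{ncut}\|$.

**Definitions.** Fix a margin $0<\kappa\le10^{-4}$. The graph *stores $f$ with eigengap $\gamma\in(0,1]$* if, for every $y\in\mathcal D$:

- **(S1)** $d_y(v)\ge\kappa\Delta(v)$ for every node $v$ that is on;
- **(S2)** $\lambda_2\le1-\gamma$ and $\lambda_3\le\lambda_2-\gamma$;
- **(S3)** $|\psi_r|,|\psi_z|\ge\kappa$, and $\psi_r\psi_z>0$ exactly when $f(y)=1$.

Condition (S1) keeps the normalization away from division by zero. Condition (S3) says that the cut groups $z$ with $r$ on exactly the accepted images, with a margin.

Let $\gamma^\pm(f)$ be the supremum of the achievable eigengaps, and let $\gamma^+(f)$ be the supremum over nonnegative $W$. Constants throughout may depend on $\kappa$, and on nothing else.

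We write $Q(f)$ and $R(f)$ for the numbers of pixel queries needed by quantum and randomized algorithms with error at most $1/3$. Three rules serve as examples.

### 2.1 Case 1: Voting

Majority accepts when more than half of an odd number of pixels are on. It has $Q=\Theta(n)$ [6].

### 2.2 Case 2: XOR

Parity extends the XOR example of [8] to $n$ pixels. It also has $Q=\Theta(n)$ [6].

### 2.3 Case 3: Matching a Pattern to a Spectrum

Read the two halves of the image as vectors $u,v\in\{\pm1\}^{n/2}$, with $n$ a power of two. Let $\mathsf H$ be the orthogonal Walsh–Hadamard matrix. *Forrelation* accepts if $\frac2n\langle u,\mathsf Hv\rangle\ge3/5$, and rejects if this quantity has absolute value at most $1/100$.

Aaronson and Ambainis [1] showed that this rule has a quantum circuit with $O(1)$ queries and $O(\log n)$ gates, whereas $R=\Omega(\sqrt n/\log n)$.

## 3 Eigengap of a Decision Rule

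**Theorem 3.1 (Eigengap and quantum queries)** *There are constants $c,C>0$ such that every rule $f$ satisfies*
$$\frac{c}{Q(f)^2\log^2 n}\ \le\ \gamma^+(f)\ \le\ \gamma^\pm(f)\ \le\ \frac{C}{Q(f)}.\tag{1}$$

Thus a family of rules can be stored with eigengap $1/\mathrm{polylog}\,n$ if and only if it has polylogarithmic quantum query complexity. Negative weights do not enlarge this class, since (1) gives
$$\gamma^+(f)=\Omega\big(\gamma^\pm(f)^2/\log^2n\big).$$
For total rules, decision tree depth is $O(Q^4)$ [2]. A total rule stored with eigengap $\gamma$ therefore has a decision tree of depth $O(\gamma^{-4})$, however large the graph is.

Theorem 3.1 does not bound the number of hidden nodes. The next theorem does.

**Theorem 3.2 (Graphs from circuits)** *Suppose $f$ is computed with error at most $1/3$ by a quantum circuit on $m$ qubits with at most $T\ge m$ two-qubit gates and queries. Then a nonnegative graph with $2^{O((m+\log T)^3)}$ nodes stores $f$ with eigengap $\Omega(T^{-6})$.*

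The upper bound in (1), proved in the appendix, combines phase estimation with the adversary method. The lower bound and Theorem 3.2 follow from Lemma 4.1 and Proposition 4.4 below.

## 4 Construction of the Graph

There are two competing requirements. To represent interference with positive weights, we let a node describe a whole random vector, and store amplitudes as linear functions of that vector. But a node may inspect only one pixel. We reconcile these requirements with a ladder that repeatedly discards half of the coordinates.

We first put the algorithm in a static form. Let $\mathcal X=\mathbb F_2^q$ and $\mathcal W=\mathbb F_2^s$, with $q,s\ge1$, and let $H=\mathbb R^{\mathcal X\times\mathcal W}$. A *Pauli matrix* on $H$ is a map
$$(Pv)(u)=\pm(-1)^{b\cdot u}v(u+a).$$
A *flat vector* has the form $e(x,w)=2^{-q/2}(-1)^{b\cdot x}\mathbf 1[w=w_0]$. Given a map $i:\mathcal X\to\{0,\dots,n\}$, set $y_0=0$ and
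$$(J_yv)(x,w)=(-1)^{y_{i(x)}}v(x,\bar w),$$
where $\bar w$ is $w$ with its last bit flipped.

A *query system for $f$ with gap $\beta\in(0,1]$* consists of such a map $i$, a symmetric matrix $A$ with $\|A\|\le1$, and flat vectors $e_r,e_z$. For every $y\in\mathcal D$ we require:

- The kernel of $2I-A-J_y$ is spanned by a unit vector $h_y$, and all other eigenvalues are at least $\beta$.
- The numbers $\langle e_r,h_y\rangle$ and $\langle e_z,h_y\rangle$ have magnitude at least $1/(3\sqrt6)$, and have the same sign exactly when $f(y)=1$.

The system is *short* if $s=1$ and $A$ is a combination of symmetric Pauli matrices whose coefficients have absolute sum at most $3/2$.

**Lemma 4.1 (Static form of an algorithm)** *(a) Every rule has a query system with $q=O(\log n)$ and $\beta=\Omega(Q(f)^{-2})$. (b) A circuit as in Theorem 3.2 gives a short system with $q=O(m+\log T)$ and $\beta=\Omega(T^{-4})$.*

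The proof is Kitaev's clock construction [13], with heavy endpoints as in [5].

Now let $\xi\in H$ be a standard Gaussian vector. For a short system, take instead $\xi(u)=(-1)^{g(u)}$, where $g$ is a uniformly random Boolean polynomial of degree at most two.

For $0\le l\le q$, *rung* $l$ is the probability space $\Omega_l$ of pairs $(S,\xi|_{S\times\mathcal W})$. Here $S\subseteq\mathcal X$ is a uniformly random affine subspace of codimension $l$, independent of $\xi$. Define
$$F_lv=2^{l/2}\sum_{x\in S,\;w\in\mathcal W}v(x,w)\,\xi(x,w).$$
Since $\xi$ has mean zero and identity covariance, $F_l$ is an isometry from $H$ into the mean-zero functions $L^2_0(\Omega_l)$. We call its range the *linear part*, and the orthogonal complement in $L_0^2(\Omega_l)$ the *remainder*.

A coupling of two probability spaces defines an operator $K$ by $\langle\phi,K\phi'\rangle=\mathbb E\,\phi(\omega)\phi'(\omega')$.

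**Lemma 4.2 (Links of the ladder)** *There are couplings with the following properties.*

*(a) For $1\le l\le q$, the operator $K_l$ couples $\Omega_{l-1}$ with $\Omega_l$. It satisfies $K_lF_l=\frac13F_{l-1}$ and $K_l^*F_{l-1}=\frac13F_l$, and has norm at most $\frac13$ on mean-zero functions.*

*(b) The operator $K_0$ couples $\Omega_0$ symmetrically with itself. It satisfies $K_0F_0=\frac13F_0A$, and has norm at most $\frac14$ on the remainder.*

*(c) The operator $K_{q+1}$ couples $\Omega_q$ symmetrically with itself. It satisfies $K_{q+1}F_q=\frac13F_qJ_y$, and has norm at most $\frac13$ on mean-zero functions.*

So no mean-zero function crosses a link better than the linear functions do, and the remainder suffers an extra loss at rung 0. Only $K_{q+1}$ depends on the image.

We use all rungs at once. Let $\Omega=\prod_l\Omega_l$, with the product measure. Among the links $0,\dots,q+1$, every rung meets exactly one even link and one odd link. A step of the walk chooses a parity uniformly, and draws each new coordinate independently through its link of that parity, conditionally on the old coordinate at the other end. For links $0$ and $q+1$, the other end is the rung itself. This is a reversible walk, with operator $M_y$. Put
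$$\Phi v=(q+1)^{-1/2}\sum_l (F_lv)(\omega_l),\qquad \delta=\frac{\beta}{120q^2}.$$

**Lemma 4.3 (The answer is the second eigenvector)** *For $y\in\mathcal D$, we have $M_y\Phi h_y=\frac13\Phi h_y$. On the orthogonal complement of $1$ and $\Phi h_y$, we have $M_y\preceq(\frac13-\delta)I$.*

It remains to attach output nodes and make the graph finite.

**Proposition 4.4 (From a query system to a nonnegative graph)** *A query system for $f$ with gap $\beta$ yields a nonnegative graph storing $f$ with eigengap $\gamma=\beta/(600q^2)$. Moreover:*

1. *The values $\lambda_2(y)$, for $y\in\mathcal D$, lie in an interval of length $\gamma/4$.*
2. *A step of the random walk on $W(y)$ can be simulated with one pixel query.*
3. *If the system is short, the graph has $2^{O(q^3)}$ nodes.*

## 5 Sharpness of the Bounds

**Proposition 5.1 (Voting attains the upper bound)** *For odd $n\ge3$, majority is stored with eigengap $1/(2n)$ by a nonnegative graph with $4n+5$ nodes. Hence $\gamma^+$ and $\gamma^\pm$ are both $\Theta(1/n)$ for this rule.*

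Call a graph *calibrated* if it has property 1 of Proposition 4.4. Let $\widetilde{\deg}(f)$ be the least degree of a real polynomial within $1/3$ of $f$ on the cube.

**Proposition 5.2 (Calibrated graphs need the square)** *If a calibrated graph, possibly signed, stores a total rule $f$ with eigengap $\gamma$, then $\widetilde{\deg}(f)=O(\gamma^{-1/2}\log^2(2/\gamma))$.*

For total symmetric rules, $\widetilde{\deg}=\Theta(Q)$ [6]. Their best calibrated eigengap is therefore $Q^{-2}$ up to powers of $\log n$. For XOR this is $n^{-2}$. We do not know whether uncalibrated graphs can do polynomially better on XOR.

**Proposition 5.3 (Classical simulation)** *Every rule stored with eigengap $\gamma$ has $R(f)\le\exp(O(1/\gamma))$.*

Forrelation thus has $\gamma^\pm=O(1/\log n)$ although $Q=O(1)$. Some logarithmic factor in (1) is unavoidable.

## 6 Comparison with Random Walks

For nonnegative weights, $X_{ncut}$ is an eigenvector of the random walk $D^{-1}W(y)$. One might hope to recover the output by running this walk for a time polynomial in $1/\gamma$ and $\log|V|$. This is impossible in general.

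**Corollary 6.1 (Separation from random walks)** *Forrelation is stored by a nonnegative graph with $n^{O(\log^2n)}$ nodes and eigengap $\Omega(\log^{-6}n)$. Consider any randomized procedure that knows $W$, and accesses $W(y)$ by taking random walk steps and testing whether nodes are on. To decide with error at most $1/3$ whether Ncut groups $z$ with $r$, it needs $\Omega(\sqrt n/\log n)$ operations.*

Indeed, take the graph of Theorem 3.2. By Proposition 4.4, each operation costs one pixel query, so the lower bound of Sec. 2.3 applies.

In our graphs $\lambda_2$ is close to $1/9$. A walk loses the signal at an exponential rate, while an eigensolver renormalizes it after every multiplication.

## 7 Conclusion

With hidden nodes and constant margins, the rules that Ncut can store with a large eigengap are those that a quantum algorithm can decide with few queries, and nonnegative weights suffice. These results concern representation. They do not show that gradient descent finds the graphs. Two further questions remain open: the unrestricted eigengap of XOR, and whether Corollary 6.1 holds with polynomially many nodes.

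## References

[1] S. Aaronson and A. Ambainis. Forrelation: a problem that optimally separates quantum from classical computing. *SIAM J. Comput.*, 47, 2018.

[2] S. Aaronson, S. Ben-David, R. Kothari, S. Rao and A. Tal. Degree vs. approximate degree and quantum implications of Huang's sensitivity theorem. *STOC*, 2021.

[3] F. Bach and M. Jordan. Learning spectral clustering. *NIPS*, 2003.

[4] B. Barak, P. Gopalan, J. Håstad, R. Meka, P. Raghavendra and D. Steurer. Making the long code shorter. *SIAM J. Comput.*, 44, 2015.

[5] J. Bausch and E. Crosson. Analysis and limitations of modified circuit-to-Hamiltonian constructions. *Quantum*, 2, 2018.

[6] R. Beals, H. Buhrman, R. Cleve, M. Mosca and R. de Wolf. Quantum lower bounds by polynomials. *J. ACM*, 48, 2001.

[7] A. Brouwer, A. Cohen and A. Neumaier. *Distance-Regular Graphs*. Springer, 1989.

[8] T. Cour and J. Shi. A learnable spectral memory graph for recognition and segmentation. Technical report, University of Pennsylvania.

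[9] A. Gilyén, M. Hastings and U. Vazirani. (Sub)exponential advantage of adiabatic quantum computation with no sign problem. *STOC*, 2021.

[10] P. Høyer, T. Lee and R. Špalek. Negative weights make adversaries stronger. *STOC*, 2007.

[11] S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

[12] S. Jordan, D. Gosset and P. Love. QMA-complete problems for stoquastic Hamiltonians and Markov matrices. arXiv:0905.4755, 2009.

[13] A. Kitaev, A. Shen and M. Vyalyi. *Classical and Quantum Computation*. AMS, 2002.

[14] M. Meila and J. Shi. Learning segmentation by random walks. *NIPS*, 2001.

[15] M. Nielsen and I. Chuang. *Quantum Computation and Quantum Information*. Cambridge University Press, 2000.

[16] B. Reichardt. Span programs and quantum query complexity. arXiv:0904.2759, 2009.

[17] B. Reichardt. Reflections for quantum query algorithms. *SODA*, 2011.

[18] J. Shi and J. Malik. Normalized cuts and image segmentation. *IEEE PAMI*, 22, 2000.

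## 8 Appendix

### Proof of Lemma 4.1

Write queries in the standard phase form $O_y|x\rangle=(-1)^{y_{i(x)}}|x\rangle$, on a query register of $O(\log n)$ qubits. One extra qubit makes all gates real.

Run the algorithm, negate the rejecting states, and run it backwards. Conjugate the result by Hadamard gates on the query register. This gives an orthogonal matrix $V_y$ with
$$\langle e,V_ye\rangle=2\Pr[\text{accept}]-1,$$
where $e$ is uniform on the query register and $|0\rangle$ on the other qubits. This number has magnitude at least $1/3$, and is positive exactly when $f(y)=1$.

Since $O_y^2=I$, we may insert pairs of queries to write
$$V_y=O_yU_{L-1}O_y\cdots U_1O_y,$$
with $L\ge2$ a power of two and each $U_t$ independent of $y$. In case (a), $L=O(Q(f))$. In case (b), $L=O(T)$ and each $U_t$ acts on at most three qubits.

Add a binary clock $t\in\{1,\dots,L\}$ and one last bit. Write a vector as $v=(\alpha_tu_t,\alpha_tu_t')_t$, where the last bit distinguishes $u_t$ from $u'_t$. Take $\alpha_1=\alpha_L=\sqrt L$, and $\alpha_t=1$ otherwise. Then
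$$\langle v,(I-J_y)v\rangle=\sum_t\alpha_t^2\|u_t'-O_yu_t\|^2.$$
Define a symmetric matrix $B$ by
$$\langle v,Bv\rangle=\langle u_1,B_0u_1\rangle+\sum_{t<L}\|u_{t+1}-U_tu_t'\|^2.$$
In case (a), let $B_0=I-ee^T$. In case (b), let $B_0$ be the sum of the one-qubit projectors orthogonal to the factors of $e$. In both cases $B_0e=0$ and $B_0\succeq I-ee^T$.

The kernel of $B+I-J_y$ consists of the exact histories starting from multiples of $e$. Suppose $v$ has energy $E$ for this matrix. There are $2L$ defects: $\mathrm{dist}(u_1,\mathbb Re)$, the $L$ query defects and the $L-1$ gate defects. Their squares sum to at most $E$. By Cauchy–Schwarz, all $u_t,u_t'$ are within $\sqrt{2LE}$ of the corresponding terms of one exact history. As $2\sum_t\alpha_t^2\le6L$, the squared distance from $v$ to the kernel is at most $12L^2E$.

Consequently $A=I-B/\rho$, for $\rho\ge1$, gives $\beta=1/(12\rho L^2)$.

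Let $e_r$ and $e_z$ be $e$ placed in the first and last slots. The normalized history satisfies
$$\langle e_r,h_y\rangle\ge1/\sqrt6,\qquad \langle e_z,h_y\rangle=\langle e_r,h_y\rangle\langle e,V_ye\rangle.$$

In case (a), the terms of $B$ use disjoint slots, so $0\preceq B\preceq2I$. Take $\rho=1$, and let $\mathcal X$ be the query register. Then $e_r,e_z$ are flat.

In case (b), $B$ has $O(T)$ terms, each of norm at most 2 and acting on $\log_2L+O(1)$ qubits. Up to sign, the $4^k$ Pauli matrices on $k$ qubits form an orthogonal basis, and each is symmetric or antisymmetric. By Cauchy–Schwarz, a symmetric matrix of norm at most 2 is a combination of symmetric Pauli matrices with absolute coefficient sum at most $2^{k+1}$. The sum for $B$ is therefore $O(T^2)$. Choose $\rho=O(T^2)$ at least twice this sum. Then $\|A\|\le1$, and the sum for $A$ is at most $3/2$.

Finally, change basis by Hadamard gates on the work and clock qubits, and let $\mathcal X$ comprise all qubits except the last. This preserves $J_y$ and the coefficient sum, and makes $e_r,e_z$ flat. $\square$

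### Proof of Lemma 4.2

Both laws of $\xi$ are invariant under all Pauli matrices.

**(a)** Choose a uniformly random affine hyperplane $S'$ of $S$, and restrict $\xi$ to $S'\times\mathcal W$. Let $K$ be the operator of this coupling.

Each point of $S$ survives with probability $1/2$, so $KF_l=2^{-1/2}F_{l-1}$. For $x\notin S'$, some affine function vanishes on $S'$ and equals 1 at $x$. Invariance under the corresponding sign change shows that $\xi(x,w)$ has conditional mean zero given the restriction. Hence $K^*F_{l-1}=2^{-1/2}F_l$.

We claim that $K$ has norm at most $2^{-1/2}$ on mean-zero functions. Given the claim, define $K_l$ by using this coupling with probability $\sqrt2/3$ and the independent coupling otherwise.

Expand functions of $\xi$ in an orthonormal basis $\{\chi\}$. In the Gaussian case use products of Hermite polynomials. In the short case use the characters $(-1)^{\Lambda(g)}$, where $\Lambda$ is a linear functional. The conditional expectation of $\chi$ given $\xi|_{S\times\mathcal W}$ is either $\chi$ or 0. In the first case call $\chi$ *visible* on $S$.

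A function on $\Omega_l$ has the form $\sum_\chi c_\chi(S')\chi$, where $c_\chi(S')=0$ unless $\chi$ is visible on $S'$. The operator $K$ replaces each $c_\chi$ by $\mathbb E[c_\chi(S')\mid S]$. We can therefore treat each $\chi$ separately.

*Nonconstant $\chi$.* By Cauchy–Schwarz, it suffices to prove
$$\Pr[\chi\text{ is visible on }S'\mid S]\le\tfrac12.\tag{2}$$
A Hermite product involves some coordinate $(x,w)$, and visibility requires $x\in S'$. This gives (2).

For a character, we may assume that it is visible on $S$. Since $s=1$, the quadratic polynomials are spanned by products $\ell\ell'$, with $\ell$ affine in $x$ and $\ell'$ affine in $(x,w)$. Fix $\ell'$ so that $\ell\mapsto\Lambda(\ell\ell')$ is nonzero. By visibility, this functional depends only on $\ell|_S$. It vanishes on half of the affine functions on $S$, including at least one of the two constants. So it vanishes on at most half of the nonconstant ones. Visibility on $S'=S\cap\{\ell=0\}$ requires $\Lambda(\ell\ell')=0$, which proves (2).

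*Constant $\chi$.* Write $S=x+U$ and $S'=x+U'$, where $x$ is uniform and independent of the linear subspaces $U'\subset U$. Expand functions of $S$ and of $S'$ in the characters $(-1)^{b\cdot x}$. Distinct $b$ do not interact.

For $b\ne0$, the coefficient of a function of $S$ vanishes unless $b\perp U$. Given $U'$, this event has probability at most $1/2$, and Cauchy–Schwarz applies again.

For $b=0$, we have mean-zero functions of $U$ and $U'$. Put $k=\dim U$ and $[j]=2^j-1$. If $k\in\{1,q\}$, one of these functions is zero. Otherwise, the Grassmann graph on $k$-subspaces of $\mathbb F_2^q$ has the decreasing eigenvalues
$$2^{j+1}[k-j][q-k-j]-[j],\qquad 0\le j\le\min(k,q-k)$$
[7, Theorem 9.3.3]. The walk that passes to a random hyperplane and then to a random $k$-space containing it has matrix $(\mathrm{Adj}+[k]I)/([k][q-k+1])$. Its second eigenvalue is
$$\frac{2[k-1][q-k]}{[k][q-k+1]}<\frac12.$$
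This proves the claim.

**(b)** In the Gaussian case, take $(\xi,\xi')$ jointly Gaussian with cross-covariance $A/3$. Diagonalize $A$, with eigenvalues $a_j$. By Mehler's formula [11], the Hermite product of multidegree $(k_j)$ has eigenvalue $\prod_j(a_j/3)^{k_j}$. Thus the operator acts as $A/3$ on the linear part, and has norm at most $1/9$ on the remainder.

In the short case we use the short-code noise of [4]: add to $g$ the product $\ell\ell'$ of two independent uniform affine functions. This multiplies the character $(-1)^{\Lambda(g)}$ by $2^{-k}$, where $k$ is the rank of the symmetric form $(\ell,\ell')\mapsto\Lambda(\ell\ell')$.

Rank zero means $\Lambda=0$. Rank one means $\Lambda(\ell\ell')=\nu(\ell)\nu(\ell')$ for a nonzero functional $\nu$. The identity $\ell^2=\ell\cdot1$ then forces $\nu(1)=1$, so $\nu$ and $\Lambda$ are evaluation at a point. Conversely, point evaluations have rank one. Hence the noise acts as $1/2$ on the linear part, and has norm at most $1/4$ on the remainder.

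After padding with $\pm I$, the matrix $\frac23A$ is a convex combination of symmetric Pauli matrices. Apply a random one of them to $\xi$. This step is symmetric, acts as $\frac23A$ on the linear part, and commutes with the noise, whose law is translation invariant. Let $K_0$ be the composition of the two steps.

**(c)** On the last rung, $S=\{x\}$. With probability $1/3$, keep $x$ and apply $J_y$ to $\xi|_{\{x\}\times\mathcal W}$. This is a measure-preserving involution. Otherwise, resample independently. $\square$

### Proof of Lemma 4.3

Decompose $L^2(\Omega)$ into tensor products that have mean zero on a specified set of rungs and are constant on the others. Each parity move permutes these orthogonal components. On a component involving $k$ rungs, it has norm at most $3^{-k}$. The components with $k\ge2$ therefore contribute spectrum at most $1/9$.

On functions $\sum_l\phi_l(\omega_l)$ with mean-zero summands, the quadratic form of $M_y$ is
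$$\tfrac12\Big(\langle\phi_0,K_0\phi_0\rangle+2\sum_{l=1}^q\langle\phi_{l-1},K_l\phi_l\rangle+\langle\phi_q,K_{q+1}\phi_q\rangle\Big).\tag{3}$$
By Lemma 4.2, linear parts and remainders do not interact.

For remainders with norms $a_l$, expression (3) is at most
$$\tfrac13\sum_l a_l^2-\tfrac16E',\qquad E'=\tfrac14a_0^2+\sum_{l=1}^q(a_l-a_{l-1})^2.$$
Cauchy–Schwarz gives $a_l^2\le(q+4)E'$, so $\sum_l a_l^2\le10q^2E'$. This part of the spectrum is at most $\frac13-\frac1{60q^2}$.

For $\phi_l=F_lv_l$, expression (3) equals $\frac13\sum_l\|v_l\|^2-\frac16E$, where
$$E=\langle v_0,(I-A)v_0\rangle+\sum_{l=1}^q\|v_l-v_{l-1}\|^2+\langle v_q,(I-J_y)v_q\rangle.$$
This vanishes exactly when all $v_l$ are the same multiple of $h_y$. In general, $\|v_l-v_0\|^2$ is at most $q$ times the middle sum, and
$$\langle v_0,(I-J_y)v_0\rangle\le2\langle v_q,(I-J_y)v_q\rangle+4\|v_q-v_0\|^2.$$
Hence $\langle v_0,(2I-A-J_y)v_0\rangle\le4qE$, and $\|v_0-ah_y\|^2\le4qE/\beta$ for some $a$. Therefore
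$$\sum_l\|v_l-ah_y\|^2\le(q+1)(2q+8q/\beta)E\le20q^2E/\beta.$$
This gives the gap $\delta$. $\square$

### Proof of Proposition 4.4

*Reading the amplitudes.* For $j\in\{r,z\}$, let $\varphi_j=\mathrm{sign}(\Phi e_j)$, with $\mathrm{sign}(0)=0$.

Both fields satisfy $\mathbb E\langle v,\xi\rangle^4\le3\|v\|^4$. In the short case this holds because the values of a random quadratic polynomial are four-wise independent. Since $e_j$ is flat, $F_le_j$ is, for each $S$, a linear form in $\xi$ of norm one. Independence of the rungs gives $\mathbb E(\Phi e_j)^4\le3$. Hölder's inequality then gives $\mathbb E|\Phi e_j|\ge1/\sqrt3$.

Pauli matrices act on all rungs simultaneously, translating $S$ as necessary, and preserve the measure. The action of $-I$ shows that $\mathbb E\varphi_j=0$. Every Pauli matrix fixing $e_j$ also fixes $\Phi^*\varphi_j$. Signed translations in $x$ and sign changes in $w$ show that only multiples of $e_j$ have this property. Thus $\Phi^*\varphi_j=(\mathbb E|\Phi e_j|)e_j$.

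It follows that $\langle\varphi_j,\Phi h_y\rangle$ has the sign of $\langle e_j,h_y\rangle$, and magnitude at least $1/(9\sqrt2)>1/13$.

*Output nodes.* Adjoin two pairs of points $r^\pm$ and $z^\pm$ to $\Omega$. Give each of the three parts mass $1/3$, uniformly within each pair. Put $\eta=\delta/78$. To sample an edge, choose the parts of its endpoints independently and uniformly, and then proceed as follows.

- Within $\Omega$, use a stationary step of $M_y$.
- Within one pair, use uniform signs with correlation $\frac13-\delta$.
- Between the two pairs, use independent signs.
- Between $\omega\in\Omega$ and $j^\sigma$, use density $1+\eta\sigma\varphi_j(\omega)$ relative to the product measure.

This is a symmetric coupling. On functions constant on each part, its eigenvalues are $1,0,0$. A function orthogonal to these has the form $(\phi,a_r\sigma,a_z\sigma)$. On such functions the operator is $\mathcal M/3$, where
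$$\mathcal M=\begin{pmatrix}M_y&\eta\varphi_r&\eta\varphi_z\\ \eta\varphi_r^*&\frac13-\delta&0\\ \eta\varphi_z^*&0&\frac13-\delta\end{pmatrix}.$$
The off-diagonal part has norm at most $2\eta$. By Lemma 4.3 and min–max, $\mathcal M$ has a simple top eigenvalue $\tau\in[\frac13,\frac13+2\eta]$, and its remaining spectrum is at most $\frac13-\delta+2\eta$. Thus the walk has $\lambda_2=\tau/3$ and eigengap at least $\delta/4$.

Let $(\phi,a_r,a_z)$ be the top unit eigenvector of $\mathcal M$. Projecting the eigenvalue equation shows that its component orthogonal to $(\Phi h_y,0,0)$ has norm at most $2\eta/\delta=1/39$. After a choice of sign, $\|\phi-\Phi h_y\|\le1/26$. The last two rows of the equation give
$$a_j=\frac{\eta\langle\varphi_j,\phi\rangle}{\tau-\frac13+\delta}.$$
So $a_j$ has the sign of $\langle e_j,h_y\rangle$, and $|a_j|\ge1/4056$. Take $r=r^+$ and $z=z^+$. Their normalized entries are $\psi_j=a_j/\sqrt2$, of magnitude greater than $1/6000$. This gives (S3).

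*Making the graph finite.* For a short system, $\Omega$ already has $2^{O(q^3)}$ points, which we take as cells.

In the Gaussian case, take increasing finite partitions that generate the measurable sets. Require each partition to separate the four added points and to record the point $x$ of the last rung. The walk on cells is the compression of our operator to functions constant on cells. By min–max, compression does not increase $\lambda_2$ or $\lambda_3$. The projections of the second eigenfunction converge to it in $L^2$. Hence the compressed $\lambda_2$ converges, and the gap forces its eigenvector to converge too.

There are finitely many images, so one sufficiently fine partition gives (S2) and (S3) for all of them, with $\gamma=\delta/5$. Since $2\eta/3<\delta/20$, it also gives property 1.

*Selection by the image.* Let $\mu_y(C,C')$ be the edge probability between two cells. It depends on $y$ only when both cells have the same last-rung point $x$, and then only through $y_{i(x)}$.

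If $i(x)\ne0$, create two nodes for the cell, carrying the literals $(i(x),0)$ and $(i(x),1)$. Every other cell gives one permanent node. Define the weight between two nodes to be $\mu_y(C,C')$, for any $y\in\{0,1\}^n$ that turns both on. If there is no such $y$, use zero. Then $W\ge0$ and $W(y)=\mu_y$.

Whenever a node $v$ is on, its degree is the mass of its cell. Every neighbor of $v$ is on either in $y$ or in the image obtained by flipping all pixels except that of $v$. Thus $\Delta(v)\le2d_y(v)$, which proves (S1).

Finally, the current node determines the law of the next cell, and one query determines which copy of that cell is on. This proves property 2. $\square$

### Proof of Theorems 3.1 and 3.2

Lemma 4.1 and Proposition 4.4 give the lower bound in (1). They also give Theorem 3.2, since $q=O(m+\log T)=O(T)$. It remains to prove that storage with eigengap $\gamma$ implies $Q(f)=O(1/\gamma)$.

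*The normalized matrix.* Let $\Pi_y$ project onto the nodes that are on. Define
$$\bar W=\Delta^{-1/2}W\Delta^{-1/2},\qquad\Theta_y=\mathrm{diag}\big(d_y(v)/\Delta(v)\big),\qquad E_y=\Pi_y(I-\Theta_y).$$
Then $\|\bar W\|\le1$, and (S1) gives $0\preceq E_y\preceq(1-\kappa)I$. The matrix $D^{-1/2}W(y)D^{-1/2}$, extended by zero, is
$$N_y=(I-E_y)^{-1/2}\,\Pi_y\bar W\Pi_y\,(I-E_y)^{-1/2}.\tag{4}$$
In particular, $\|N_y\|\le1/\kappa$.

*The adversary bound.* Put $Y_i=\mathrm{diag}(y_i)_{y\in\mathcal D}$. Consider real symmetric matrices $\Gamma$ indexed by $\mathcal D$, with $\Gamma_{yy'}=0$ whenever $f(y)=f(y')$, and $\|[\Gamma,Y_i]\|\le1$ for all $i$. The largest possible $\|\Gamma\|$ is the general adversary bound [10]. Reichardt [17] proved that it is $\Theta(Q(f))$ for every total or partial Boolean function.

Fix such a $\Gamma$. For a family of matrices $G_y$, write
$$|G|_\Gamma=\Big\|\big[\Gamma\otimes I,\ \textstyle\bigoplus_yG_y\big]\Big\|.$$
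This seminorm vanishes on constant families and satisfies $|GG'|_\Gamma\le|G|_\Gamma\|G'\|+\|G\||G'|_\Gamma$.

For diagonal families it can be computed one node at a time, so $|\Pi|_\Gamma\le1$. Each entry of $\Theta$ is a combination of entries of $\Pi$ with absolute coefficient sum one. Hence $|\Theta|_\Gamma\le1$ and $|E|_\Gamma\le3$. The binomial series gives $|(I-E)^{-1/2}|_\Gamma\le\frac32\kappa^{-3/2}$. By (4) and Duhamel's formula,
$$|N|_\Gamma\le5\kappa^{-2},\qquad |e^{itN}|_\Gamma\le5\kappa^{-2}|t|.\tag{5}$$

*Recall by phase estimation.* Let $u_\pm=(\mathbf e_r\pm\mathbf e_z)/\sqrt2$, where $\mathbf e_v$ are the coordinate vectors of $\mathbb R^V$. The spectral measures of $u_\pm$ for $N_y$ have masses $(\psi_r\pm\psi_z)^2/2$ at $\lambda_2$. These masses differ by at least $2\kappa^2$, and the sign of the difference determines $f(y)$.

Phase estimation [15, Sec. 5.2] samples either measure to accuracy $\gamma/10$, with any fixed failure probability. It uses input-independent gates and controlled evolutions $e^{itN_y}$ of total duration $O(1/\gamma)$.

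Take $O(\kappa^{-4})$ samples from each measure, equally many from both. Discard estimates above $1-\gamma/2$, and keep those within $\gamma/2$ of the largest remaining estimate. Choose the constants so that, with probability at least $15/16$, all estimates are accurate and the measure with more mass at $\lambda_2$ produces strictly more samples of $\lambda_2$. By (S2), those are then exactly the samples kept, so comparing the two counts gives $f(y)$.

Let $U_y$ be this procedure with its measurements deferred, and let $U=\bigoplus_yU_y$. By (5), $|U|_\Gamma=O(1/\gamma)$.

Take a unit eigenvector $a$ of $\Gamma$ whose eigenvalue has magnitude $\|\Gamma\|$, and put $\Psi=a\otimes|0\rangle$. The vector $U\Psi$ is within $1/4$ of its projection onto correct answers. The quadratic form of $\Gamma\otimes I$ vanishes on that projection. Thus $|\langle U\Psi,(\Gamma\otimes I)U\Psi\rangle|\le\|\Gamma\|/2$, and
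$$\|\Gamma\|/2\le\|U^*(\Gamma\otimes I)U-\Gamma\otimes I\|=|U|_\Gamma=O(1/\gamma).$$
Maximizing over $\Gamma$ finishes the proof. $\square$

### Proof of Proposition 5.1

Take four permanent nodes $(\sigma,\sigma')\in\{\pm1\}^2$, and join each to a permanent hub with weight $n$. For each literal $(i,1)$, add two nodes, one for each value of $\sigma$. Join each by unit edges to the two permanent nodes having that value. For each literal $(i,0)$, do the same with $\sigma'$. Condition (S1) holds with constant $2/3$.

Let $p$ be the fraction of pixels that are on. The graph is bipartite. Its two-step walk on the four nodes has eigenfunctions $1,\sigma,\sigma',\sigma\sigma'$, with eigenvalues $1,p/2,(1-p)/2,0$. Hence $\lambda_2\le2^{-1/2}$ and
$$\lambda_2-\lambda_3=\big|\sqrt{p/2}-\sqrt{(1-p)/2}\big|\ge\frac1{2n}.$$
On the four nodes, $\psi$ equals $\sigma/\sqrt8$ if $p>1/2$, and $\sigma'/\sqrt8$ otherwise. Take $r=(+,+)$ and $z=(+,-)$. The matching upper bound is (1). $\square$

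### Proof of Proposition 5.2

By (4),
$$\Pi_y-N_y=(I-E_y)^{-1/2}(\Pi_y-E_y-\Pi_y\bar W\Pi_y)(I-E_y)^{-1/2}.$$
Truncate the two binomial series at degree $O(\log(2/\gamma))$. This gives a symmetric matrix $\mathcal L_y$ within $\kappa\gamma/100$ of $\Pi_y-N_y$. Its entries are polynomials in $y$ of degree $O(\log(2/\gamma))$.

On the nodes that are on, the two matrices are congruent, so the lowest eigenvalue of $\mathcal L_y$ is still exactly zero. By calibration and standard eigenvalue and eigenvector perturbation bounds, there is $\mu_*\ge7\gamma/8$, independent of $y$, such that:

- the next eigenvalue $\mu$ is within $\gamma/4$ of $\mu_*$;
- all higher eigenvalues lie in $\mathcal J=[\mu_*+\frac34\gamma,\ \mu_*+\frac34\gamma+2+\frac1\kappa]$;
- the product of the $r$ and $z$ entries of the unit $\mu$-eigenvector has the sign of $\psi_r\psi_z$ and magnitude at least $\kappa^2/4$.

The distance from $\mu$ to $\mathcal J$ lies between $\gamma/2$ and $\gamma$. So a rescaled Chebyshev polynomial $p_1$ of degree $O(\gamma^{-1/2})$ is bounded by 1 on $\mathcal J$ and has $p_1(\mu)\in[2,C']$, for a constant $C'$.

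By standard polynomial amplification, there is a polynomial $p_2$ of degree $O(\log(2/\gamma))$ within $\epsilon\gamma$ of 0 on $[-1,1]$ and within $\epsilon\gamma$ of 1 on $[2,C']$. Here $\epsilon>0$ is a small constant. Put
$$p(t)=t\,p_2(p_1(t))/\mu_*.$$
Then $p(0)=0$, $p(\mu)\in[\frac12,2]$, and $|p|\le\kappa^2/16$ on $\mathcal J$ if $\epsilon$ is small enough.

Consequently $p(\mathcal L_y)_{rz}$ has sign $2f(y)-1$ and magnitude between $\kappa^2/16$ and 3. Its degree in $y$ is $O(\gamma^{-1/2}\log^2(2/\gamma))$. Composing it with a polynomial of constant degree approximates $f$. $\square$

### Proof of Proposition 5.3

We simulate the phase estimation procedure above. Each run has $O(1/\gamma)$ outcomes. The probability of each outcome is an average, with phases, of numbers $\langle u_\pm,e^{itN_y}u_\pm\rangle$ with $|t|=O(1/\gamma)$.

Since $\|N_y\|\le1/\kappa$, Taylor expansion reduces the simulation to estimating $(N_y^k)_{ab}$, for $a,b\in\{r,z\}$ and $k=O(1/\gamma)$, to accuracy $\exp(-O(1/\gamma))$.

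By symmetry, assume $\Delta(a)\le\Delta(b)$. Run the input-independent walk $v_0=a,v_1,\dots,v_k$ with transition probabilities $|W_{uv}|/\Delta(u)$. Then
$$(N_y^k)_{ab}=\sqrt{\frac{\Delta(a)}{\Delta(b)}}\ \mathbb E\left[\mathbf 1[v_k=b,\ \text{all }v_j\text{ on}]\prod_{j=1}^k\frac{\mathrm{sign}\,W_{v_{j-1}v_j}}{\sqrt{\Theta_y(v_{j-1})\Theta_y(v_j)}}\right].$$
By (S1), the random variable is bounded by $\kappa^{-k}$. Each $\Theta_y(v)$ is itself the mean of a variable in $[-1,1]$ that can be sampled with one query. Hoeffding's inequality, applied to both averages, gives all the required estimates with high probability using $\exp(O(1/\gamma))$ queries. $\square$
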